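\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\spnewtheorem{thm}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{prop}[thm]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{defn}[thm]{Definition}{\bfseries}{\rmfamily}
\spnewtheorem{rem}[thm]{Remark}{\bfseries}{\rmfamily}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\PBTD}{\mathrm{PBTD}}
\newcommand{\NCTD}{\mathrm{NCTD}}
\newcommand{\plan}{\mathrm{plan}}
\newcommand{\ONE}{\mathrm{ONE}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{Classifying the Hyperarithmetical Complexity of Recursive Teaching}
\author{Claude}
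\date{Autonomous unpublished manuscript}
\titlerunning{The Hyperarithmetical Complexity of Recursive Teaching}
\institute{}
\maketitle

\begin{abstract}
Beros, Gao and Zilles proved that the uniformly r.e.\ families of finite teaching dimension have a $\Sigma^0_5$-complete index set, and left the case of the original recursive teaching dimension open. We prove that, for every recursive ordinal $\alpha\geq1$, teachability with boundedly many examples in at most $\alpha$ rounds is $\Sigma^0_{2\alpha+3}$-complete, with or without negative examples. The case $\alpha=1$ is their theorem. The case $\alpha=\omega$ solves the open problem: having finite recursive teaching dimension is many-one equivalent to $\emptyset^{(\omega+3)}$, and hence is not arithmetical. With no bound on $\alpha$ the problem is $\Pi^1_1$-complete. We also classify teaching plans, teaching under one-one numberings, and positive preference-based teaching.
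\end{abstract}

\section{Introduction}

When a model of learning or teaching is proposed, one would like a structural description of the families on which it succeeds. Angluin's tell-tale condition \cite{Ang} is the standard example of such a description. Index sets show how simple a description can be, since a completeness theorem fixes the number of quantifiers it needs. Beros \cite{Ber} obtained theorems of this kind for several criteria of inductive inference, and Calvert \cite{Cal} did so for PAC learning.

For teaching, the closest work to ours is that of Beros, Gao and Zilles \cite{BGZ} on uniformly r.e.\ (u.r.e.) families. They showed that finiteness of the teaching dimension is $\Sigma^0_5$-complete, and likewise for the positive teaching dimension \cite[Theorems 15 and 18]{BGZ}. They also considered the \emph{recursive teaching dimension} ($\RTD$) \cite{ZLHZ,MGZ}. Here a family is taught in rounds, and a concept need not be distinguished from the concepts of earlier rounds. For positive examples, and under the requirement that the sequence of rounds be u.r.e., they again found $\Sigma^0_5$-completeness \cite[Theorem 29]{BGZ}. They left the unrestricted model open, and asked whether one-one numberings lower the complexity. Caro \cite{Car} later proved further undecidability results for the classical teaching dimension. We know of no later progress on either question.

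This paper determines the complexity for every recursive number of rounds. Teachability in at most $\alpha$ rounds is $\Sigma^0_{2\alpha+3}$-complete (Theorem~\ref{thm:main}). Thus one, two and three rounds give $\Sigma^0_5$, $\Sigma^0_7$ and $\Sigma^0_9$, while finiteness of the $\RTD$ lies exactly three jumps above first-order arithmetic. The hardness proof gives more than \cite{BGZ} even for one round. Its yes-instances have finite positive teaching dimension, whereas its no-instances are not teachable even with negative examples and transfinitely many rounds. One reduction therefore covers all the models in between. Among them are the positive teaching plans, whose index set turns out to be $\Sigma^0_5$-complete; this corrects \cite[Theorem 24]{BGZ}. We also show that presenting a family by a one-one numbering saves one quantifier if the examples are positive and $\alpha$ is finite, and saves nothing otherwise.

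Several ingredients have antecedents. That a derivative costs two quantifiers is familiar from the Cantor--Bendixson derivative; see Cenzer and Mauldin \cite{CM}, Lempp \cite{Lem}, and Cenzer and Remmel \cite{CR}. The hard families in our main theorem, however, are topologically discrete, and their complexity comes entirely from the uniform bound on the number of examples. From \cite{BGZ} we take the scheme of joining components of dimension $1$ or $d+1$, and the device of letting an unwanted concept grow into a copy of another. Markers that identify a concept only when all of them are shown were used by Gao, Ries, Simon and Zilles \cite[Section 3]{GRSZ}. We combine these ideas with a tree of partial Skolem functions, whose concepts are either all taught within $\alpha$ rounds or include a subfamily that is never taught.

\section{Preliminaries}

We use the notation of Rogers \cite{Rog}. Let $W_e$ be the $e$th r.e.\ set, $L^e_j=\{x:\spn{j,x}\in W_e\}$ and $\cL_e=\{L^e_j:j\in\N\}$. The $\cL_e$ are the u.r.e.\ families. Finite objects are identified with their codes, and $\forall^\infty$ means ``for all but finitely many''. The set of finite strings of numbers is $\N^*$, the empty string is $\epsilon$, and $\preceq$ is the prefix relation. The \emph{disjoint union} of families $\cG_0,\cG_1,\dots$ is $\bigsqcup_n\cG_n=\{\{n\}\times G:n\in\N,\ G\in\cG_n\}$.

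Given a recursive ordinal $\alpha$, we fix a notation for it in Kleene's $\mathcal O$ and identify each $\beta\leq\alpha$ with its induced notation. These notations form an r.e.\ set. From $\beta$ one can compute whether it is zero, a successor or a limit, and accordingly its predecessor or a cofinal sequence $\beta[0]<\beta[1]<\cdots$. Put
\[
J_0=\emptyset,\qquad J_{\beta+1}=J_\beta'',\qquad
J_\lambda=\bigoplus\nolimits_m J_{\lambda[m]}\quad\text{for limit }\lambda .
\]
Then $J_\gamma\leq_T J_\beta$ uniformly in $\gamma\leq\beta\leq\alpha$. Whatever the notation, $J_\alpha$ has the Turing degree of $\emptyset^{(2\alpha)}$ \cite{AK,Rog}. Here $2\alpha$ is the ordinal product, so $2(\lambda+k)=\lambda+2k$ for limit $\lambda$ and finite $k$.

For finite $n\geq1$, we write $\Sigma^0_{2\alpha+n}$ and $\Pi^0_{2\alpha+n}$ for $\Sigma^0_n$ and $\Pi^0_n$ relative to $J_\alpha$. For finite $\alpha$ these are the usual classes. (In the convention of \cite{AK}, the infinite subscripts are smaller by one.) Completeness always refers to unrelativised many-one reductions, so the $\Sigma^0_{2\alpha+3}$-complete sets are those many-one equivalent to $\emptyset^{(2\alpha+3)}$.

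We need three standard facts \cite{Rog}: the uniform version of Post's theorem, the relativised completeness of cofiniteness, and Kleene's normal form.

\begin{prop}\label{prop:std}
\begin{enumerate}[(i)]
\item There is a recursive $g$ such that, for all $X$ and $y$, $y\in X'''\leftrightarrow(\exists m)(\forall n)[g(y,m,n)\in X']$.
\item If $A$ is $\Sigma^0_3$ in $X$, there is a set $S$ r.e.\ in $X$ with $x\in A\leftrightarrow(\forall^\infty d)[\spn{x,d}\in S]$.
\item If $S$ is $\Pi^1_1$, there are uniformly recursive nonempty trees $T_x\subseteq\N^*$ such that $x\in S$ iff $T_x$ has no infinite path.
\end{enumerate}
\end{prop}

\section{Teaching}

All families are countable families of subsets of $\N$. A superscript $(+)$ means that a statement is made both with and without the superscript $+$.

\begin{defn}\cite{GK,SM}
A set $D$ \emph{distinguishes} $L\in\cL$ in $\cL$ if $L'\cap D\neq L\cap D$ for all $L'\in\cL\setminus\{L\}$. The least size of such a set is $\TD(L,\cL)$, and the least size of such a set with $D\subseteq L$ is $\TD^+(L,\cL)$. The value is $\infty$ if no finite set qualifies. Put $\TD^{(+)}(\cL)=\sup_{L\in\cL}\TD^{(+)}(L,\cL)$.
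\end{defn}

\begin{defn}(Extending \cite{ZLHZ,MGZ}.)
A \emph{teaching sequence of length $\gamma$} for $\cL$ is a partition $(\cF_\beta)_{\beta<\gamma}$ of $\cL$ into nonempty subfamilies, called \emph{rounds}. Its \emph{order} is
\[
\sup\Big\{\TD\Big(L,\bigcup\nolimits_{\delta\geq\beta}\cF_\delta\Big):\beta<\gamma,\ L\in\cF_\beta\Big\}.
\]
Let $\RTD_{\leq\alpha}(\cL)$ be the least order of a teaching sequence of length at most $\alpha$, and $\RTD_\infty(\cL)$ the least order of one of any ordinal length. A \emph{teaching plan} is a teaching sequence of length at most $\omega$ whose rounds are singletons, and $\RTD_\plan(\cL)$ is the least order of a plan. Using $\TD^+$ in place of $\TD$ defines $\RTD^+_{\leq\alpha}$, $\RTD^+_\infty$ and $\RTD^+_\plan$.
\end{defn}

\noindent
Thus $\RTD^{(+)}_{\leq1}=\TD^{(+)}$, and $\RTD^{(+)}_{\leq\omega}$ is the usual $\RTD^{(+)}$. (In \cite{BGZ} the positive teaching sets of one round must have equal size. Splitting each round by size shows that this does not affect $\RTD^+$.) For $\alpha\geq1$, all these parameters lie between $\RTD_\infty$ and $\TD^+$.

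\begin{defn}\cite{GRSZ,KSZ}
Consider assignments of a set $S(L)\subseteq L$ of size at most $d$ to each $L\in\cL$. The \emph{positive preference-based teaching dimension} $\PBTD^+(\cL)$ is the least $d$ for which some such assignment and some linear order on $\cL$ satisfy $S(L)\subseteq L'\rightarrow L'\leq L$. The \emph{positive no-clash teaching dimension} $\NCTD^+(\cL)$ is the least $d$ for which some such assignment has no $L\neq L'$ with both $S(L)\subseteq L'$ and $S(L')\subseteq L$. The value is $\infty$ if there is no such $d$. Clearly $\NCTD^+\leq\PBTD^+$.
\end{defn}

\noindent
We shall study the following index sets.
\begin{enumerate}[(i)]
\item $I^{(+)}_\alpha=\{e:\RTD^{(+)}_{\leq\alpha}(\cL_e)<\infty\}$.
\item $I^{(+)}_\infty=\{e:\RTD^{(+)}_\infty(\cL_e)<\infty\}$.
\item $I^{(+)}_\plan=\{e:\RTD^{(+)}_\plan(\cL_e)<\infty\}$.
\item $I^+_{PB}=\{e:\PBTD^+(\cL_e)<\infty\}$ and $I^+_{NC}=\{e:\NCTD^+(\cL_e)<\infty\}$.
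\end{enumerate}
In \cite{BGZ}, the sets $I_1$, $I_1^+$ and $I^+_\plan$ are called $I_{TD}$, $I_{TD^+}$ and $R^+_1$.

\section{Recursive Teaching Dimension}

We first record that it is optimal to teach every concept as early as possible. For finite families this is well known \cite{ZLHZ,DFSZ}. For $d\in\N$ define
\[
\partial^0_d\cL=\cL,\qquad
\partial^{\beta+1}_d\cL=\{L\in\partial^\beta_d\cL:\TD(L,\partial^\beta_d\cL)>d\},
\]
and take intersections at limit ordinals. In statements about positive teaching, $\partial$ is formed with $\TD^+$.

\begin{lem}\label{lem:der}
\begin{enumerate}[(i)]
\item $\RTD^{(+)}_{\leq\alpha}(\cL)\leq d$ iff $\partial^\alpha_d\cL=\emptyset$.
\item $\RTD^{(+)}_\infty(\cL)>d$ iff there is a nonempty $\cK\subseteq\cL$ with $\TD^{(+)}(K,\cK)>d$ for all $K\in\cK$.
\end{enumerate}
\end{lem}

\begin{proof}
A set that distinguishes $L$ in a family does so in every subfamily containing $L$. Hence a teaching sequence of order at most $d$ satisfies $\partial^\beta_d\cL\subseteq\bigcup_{\delta\geq\beta}\cF_\delta$, by induction on $\beta$. Conversely, if $\partial^\alpha_d\cL=\emptyset$, the nonempty differences $\partial^\beta_d\cL\setminus\partial^{\beta+1}_d\cL$ form a teaching sequence of length at most $\alpha$ and order at most $d$. This proves (i).

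A family $\cK$ as in (ii) is contained in every $\partial^\beta_d\cL$, again by induction. Conversely, the sequence $\partial^\beta_d\cL$ is eventually constant, and its final value, if nonempty, is such a $\cK$. \qed
\end{proof}

\begin{lem}\label{lem:union}
Let $\cL=\bigsqcup_n\cG_n$, where each $\cG_n$ consists of nonempty sets. If $d\geq1$ and $\RTD^+_{\leq\alpha}(\cG_n)\leq d$ for all $n$, then $\RTD^+_{\leq\alpha}(\cL)\leq d$. Also, $\RTD_\infty(\cL)\geq\RTD_\infty(\cG_n)$ for all $n$.
\end{lem}

\begin{proof}
For the first claim, unite the rounds that have the same index. The positive distinguishing sets may be taken nonempty, and then they exclude all other components. The second claim follows from Lemma~\ref{lem:der}(ii), since elements outside $\{n\}\times\N$ separate no two members of the $n$th component. \qed
\end{proof}

Next we put the predicates to be reduced into a common form.

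\begin{defn}
A \emph{system} consists of an r.e.\ set $E\subseteq\N$ and a recursive function $h:\N^3\to\N$. It determines sets $V_\beta$ by $V_0=E$,
\[
V_{\beta+1}=V_\beta\cup\{q:(\exists m)(\forall n)[h(q,m,n)\in V_\beta]\},
\]
and unions at limit ordinals. Put $V_\infty=\bigcup_\beta V_\beta$.
\end{defn}

\noindent
One may think of $q$ as a statement and of $V_\beta$ as the statements verified by stage $\beta$. Any infinite r.e.\ set may serve as the set of statements, by numbering it effectively without repetitions. Since the $V_\beta$ are eventually constant,
\begin{equation}\label{eq:fix}
q\notin V_\infty\ \rightarrow\ (\forall m)(\exists n)[h(q,m,n)\notin V_\infty].
\end{equation}

\begin{lem}\label{lem:sys}
Let $\alpha\geq1$ be a recursive ordinal.
\begin{enumerate}[(i)]
\item For every $S\in\Sigma^0_{2\alpha+1}$ there are a system and a recursive map $x\mapsto p_x\notin E$ such that $p_x\in V_\alpha$ for $x\in S$, and $p_x\notin V_\infty$ for $x\notin S$.
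\item In (i), $E$ can be taken recursive if $\alpha$ is infinite, or if $\alpha$ is finite and $S\in\Sigma^0_{2\alpha}$.
\item For every $S\in\Pi^1_1$ there are a system and a recursive map $x\mapsto p_x\notin E$ such that $x\in S\leftrightarrow p_x\in V_\infty$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The statements are the pairs $(\beta,y)$ with $\beta\leq\alpha$ and $y\in\N$. Call $(\beta,y)$ \emph{true} if $y\in J_\beta'$, and let $E$ consist of the true statements $(0,y)$.

For limit $\lambda$, the columns $0,\dots,m$ of $J_\lambda$ are uniformly recursive in $J_{\lambda[m]}$. So we can compute a number $u(\lambda,y,m)$ that belongs to $J'_{\lambda[m]}$ iff the $y$th machine with oracle $J_\lambda$ halts on input $y$ after querying only these columns. With $g$ from Proposition~\ref{prop:std}(i), put
\[
h((\beta,y),m,n)=\begin{cases}
(0,y)&\text{if }\beta=0;\\
(\gamma,g(y,m,n))&\text{if }\beta=\gamma+1;\\
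(\beta[m],u(\beta,y,m))&\text{if $\beta$ is a limit.}
\end{cases}
\]
In each case, $q$ is true iff $(\exists m)(\forall n)[h(q,m,n)\text{ is true}]$. By induction, all members of $V_\infty$ are true, and every true $(\beta,y)$ lies in $V_\beta$. For limit $\beta$ the latter uses $V_{\beta[m]+1}\subseteq V_\beta$. Let $p_x=(\alpha,r(x))$, where $r$ is a many-one reduction of $S$ to $J'_\alpha$.

(ii) For infinite $\alpha$, add a true statement $\top$ and a false statement $\bot$, both fixed by $h$, and take $E=\{\top\}$. Redefine $h((0,y),m,n)$ to be $\top$ if $y$ enters $\emptyset'$ within $m$ steps, and $\bot$ otherwise. The same induction puts each true $(\beta,y)$ into $V_{1+\beta}$, and $1+\alpha=\alpha$.

For $\alpha=k<\omega$, write $x\in S$ as $(\exists m_1)(\forall n_1)\cdots(\exists m_k)(\forall n_k)R$ with $R$ recursive. The statements are the tuples $(x,m_1,n_1,\dots,m_j,n_j)$ with $0\leq j\leq k$. A tuple is true if the rest of the formula holds for it. Let $h$ append $m,n$ when $j<k$ and fix the tuple when $j=k$. Let $E$ be the set of true tuples with $j=k$, and let $p_x=(x)$. Again $V_\infty$ contains only true tuples, and a true tuple lies in $V_{k-j}$.

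(iii) Take the trees $T_x$ of Proposition~\ref{prop:std}(iii). The statements are the pairs $(x,\tau)$ with $\tau\in\N^*$. Put $E=\{(x,\tau):\tau\notin T_x\}$, $h((x,\tau),m,n)=(x,\tau n)$ and $p_x=(x,\epsilon)$. If $p_x\notin V_\infty$, repeated use of (\ref{eq:fix}) yields an infinite path through $T_x$. Conversely, given an infinite path, induction on $\beta$ shows that no $(x,\tau)$ with $\tau$ on the path is in $V_\beta$. \qed
\end{proof}

We now come to the main construction. Fix a system, a statement $p\notin E$ and a number $d$. We define a tree of \emph{nodes}, each carrying a finite set $F(\sigma)$ of statements. The root is $\epsilon$, with $F(\epsilon)=\{p\}$. The children of a node $\sigma$ are all sequences $\tau=\sigma^\frown(m,i,w)$ with
\[
m\in\N,\qquad i\in\{0,\dots,d\},\qquad w:F(\sigma)\times\{0,\dots,m\}\to\N .
\]
We call $m$ the \emph{grade} and $i$ the \emph{colour} of $\tau$, and put
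\[
F(\tau)=F(\sigma)\cup\{h(q,l,w(q,l)):q\in F(\sigma),\ l\leq m\}.
\]
Informally, $\sigma$ asserts that no statement in $F(\sigma)$ is ever verified, and $w$ offers witnesses as in (\ref{eq:fix}). A node $\sigma$ is \emph{dead} if $F(\sigma)$ meets $E$, and \emph{live} otherwise. The nodes form a recursive set. The dead nodes form an r.e.\ set that is closed under extension and omits the root.

Each node $\sigma$ \emph{owns} elements $a(\sigma,l)$ for $l\in\N$ and $b(\sigma,i)$ for $i\leq d$, all of them distinct. We call $b(\sigma,i)$ a \emph{marker of colour $i$}. Let $C_\epsilon$ consist of all elements owned by $\epsilon$. If $\tau$ is a child of $\sigma$ of grade $m$ and colour $i$, obtain $C_\tau$ from $C_\sigma$ by
\begin{itemize}
\item deleting the marker of colour $i$ and all $a(\sigma,l)$ with $l>m$, and
\item inserting $b(\tau,i)$ and all $a(\tau,l)$ with $l\in\N$.
\end{itemize}
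The sets $C_\sigma$ are infinite and uniformly recursive. Induction along the tree gives the following.
\begin{enumerate}[(a)]
\item Every element of $C_\sigma$ is owned by a prefix of $\sigma$.
\item $C_\sigma$ has exactly one marker of each colour, and $\sigma$ owns at least one of them.
\item $a(\sigma,m)\in C_\tau$ iff either $\tau=\sigma$ or some child of $\sigma$ of grade at least $m$ is a prefix of $\tau$.
\end{enumerate}
By (a) and (b), if $C_\tau$ contains all the markers of $C_\sigma$, then the two sets have the same markers, so $\sigma\preceq\tau\preceq\sigma$. In particular, $\sigma\mapsto C_\sigma$ is one-one. Define
\[
\cC(p,d)=\{C_\sigma:\sigma\text{ is live}\}.
\]

\begin{lem}\label{lem:tree}
Let $\cC=\cC(p,d)$, and let $\alpha$ be any ordinal.
\begin{enumerate}[(i)]
\item $\TD^+(\cC)\leq d+1$.
\item If $p\in V_\alpha$, then $\RTD^+_{\leq\alpha}(\cC)\leq1$.
\item If $p\notin V_\infty$, then $\RTD_\infty(\cC)\geq d+1$.
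\end{enumerate}
\end{lem}

\begin{proof}
(i) As just observed, the $d+1$ markers of $C_\sigma$ distinguish it.

(ii) Form $\partial$ with $\TD^+$. We show by induction on $\beta$ that, for live $\sigma$,
\[
F(\sigma)\cap V_\beta\neq\emptyset\ \rightarrow\ C_\sigma\notin\partial^\beta_1\cC .
\]
This is vacuous for $\beta=0$ and immediate at limits. Suppose that $q\in F(\sigma)\cap V_{\beta+1}$. We may assume $C_\sigma\in\partial_1^\beta\cC$, so that $q\notin V_\beta$ by the induction hypothesis. Hence there is an $m$ with $h(q,m,n)\in V_\beta$ for all $n$.

Let $\tau\neq\sigma$ be live with $a(\sigma,m)\in C_\tau$. By (c), $\tau$ has a prefix $\sigma^\frown(m',i,w)$ with $m'\geq m$. Therefore $F(\tau)$ contains $h(q,m,w(q,m))\in V_\beta$, and so $C_\tau\notin\partial^\beta_1\cC$. Thus $\{a(\sigma,m)\}\subseteq C_\sigma$ distinguishes $C_\sigma$ in $\partial^\beta_1\cC$, which completes the induction.

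Since $p$ belongs to every $F(\sigma)$, we get $\partial^\alpha_1\cC=\emptyset$. Now apply Lemma~\ref{lem:der}(i).

(iii) Let $\cK=\{C_\sigma:F(\sigma)\cap V_\infty=\emptyset\}$. Then $C_\epsilon\in\cK\subseteq\cC$. Take $C_\sigma\in\cK$ and any $D$ with $|D|\leq d$. Choose a colour $i$ whose marker in $C_\sigma$ is not in $D$. Choose $m$ so large that $D$ contains no $a(\sigma,l)$ with $l>m$, and no element owned by a child of $\sigma$ of grade $m$.

By (\ref{eq:fix}), there is a $w$ with $h(q,l,w(q,l))\notin V_\infty$ for all $q\in F(\sigma)$ and $l\leq m$. For $\tau=\sigma^\frown(m,i,w)$ we then have $C_\tau\in\cK\setminus\{C_\sigma\}$. No element of $D$ is deleted or inserted in passing from $C_\sigma$ to $C_\tau$. So $D$ does not distinguish $C_\sigma$ in $\cK$, and Lemma~\ref{lem:der}(ii) applies. \qed
\end{proof}

The set of live nodes need not be r.e. The next lemma makes the family u.r.e.\ by turning the concept of each dead node into a copy of a live one.

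\begin{lem}\label{lem:enum}
For a fixed system, one can compute from $p\notin E$ and $d$ an index of a u.r.e.\ family $\cG(p,d)$ of infinite sets that also has properties (i)--(iii) of Lemma~\ref{lem:tree}.
\end{lem}

\begin{proof}
Let $Z$ be the r.e.\ set of elements owned by dead nodes, and put $\cG(p,d)=\{C\cup Z:C\in\cC(p,d)\}$. By (a), $Z$ is disjoint from every member of $\cC(p,d)$. So adding $Z$ changes neither $\TD$ nor $\TD^+$ of any concept in any subfamily.

For each node $\tau$, enumerate a set $G_\tau$ as follows. Enumerate $Z\cup C_\tau$. Whenever a prefix $\rho$ of $\tau$ is found to be dead, also enumerate $C_{\rho^-}$, where $\rho^-$ is the parent of $\rho$. If $\pi$ is the longest live prefix of $\tau$, then
\[
G_\tau=Z\cup\bigcup\nolimits_{\pi\preceq\rho\preceq\tau}C_\rho=Z\cup C_\pi ,
\]
because every element inserted on the way from $\pi$ to $\tau$ has a dead owner. Hence the $G_\tau$ form a u.r.e.\ numbering of $\cG(p,d)$, uniformly in $p$ and $d$. \qed
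\end{proof}

We can now prove the lower and the upper bound of the main result.

\begin{thm}\label{thm:hard}
Let $\alpha\geq1$ be a recursive ordinal and $A\in\Sigma^0_{2\alpha+3}$. There is a recursive $f$ such that
\[
x\in A\rightarrow\RTD^+_{\leq\alpha}(\cL_{f(x)})<\infty,\qquad
x\notin A\rightarrow\RTD_\infty(\cL_{f(x)})=\infty .
\]
In both cases, every $L\in\cL_{f(x)}$ is infinite and has $\TD^+(L,\cL_{f(x)})<\infty$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:std}(ii) with $X=J_\alpha$, there is an $S\in\Sigma^0_{2\alpha+1}$ such that $x\in A\leftrightarrow(\forall^\infty d)[\spn{x,d}\in S]$. Apply Lemma~\ref{lem:sys}(i) to $S$. By Lemma~\ref{lem:enum}, there is a recursive $f$ with
\[
\cL_{f(x)}=\bigsqcup\nolimits_d\cG(p_{\spn{x,d}},d).
\]
Each member is infinite and is distinguished by the markers of its live node.
\begin{description}
\item[Case (i):] $x\in A$. Choose $d_0\geq1$ with $p_{\spn{x,d}}\in V_\alpha$ for all $d\geq d_0$. The components with $d\geq d_0$ have $\RTD^+_{\leq\alpha}\leq1$, and the others have $\TD^+\leq d_0$. By Lemma~\ref{lem:union}, $\RTD^+_{\leq\alpha}(\cL_{f(x)})\leq d_0$.
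\item[Case (ii):] $x\notin A$. Then $p_{\spn{x,d}}\notin V_\infty$ for infinitely many $d$. For each of them, Lemma~\ref{lem:union} gives $\RTD_\infty(\cL_{f(x)})\geq d+1$. \qed
\end{description}
\end{proof}

\begin{thm}\label{thm:upper}
For recursive $\alpha$, the relation $\RTD^{(+)}_{\leq\alpha}(\cL_e)\leq d$ between $e$ and $d$ is $\Pi^0_{2\alpha+2}$. Hence $I^{(+)}_\alpha$ is $\Sigma^0_{2\alpha+3}$.
\end{thm}

\begin{proof}
Let $R_\beta=\{\spn{e,d,i}:L^e_i\notin\partial^\beta_d\cL_e\}$. We show that $R_\beta$ is r.e.\ in $J_\beta$, uniformly in $\beta\leq\alpha$. First, $R_0=\emptyset$. Next, $\spn{e,d,i}\in R_{\beta+1}$ iff either $\spn{e,d,i}\in R_\beta$, or there is a $D$ with $|D|\leq d$ (and $D\subseteq L^e_i$ in the positive case) such that
\begin{equation}\label{eq:step}
(\forall j)\big[\spn{e,d,j}\in R_\beta\ \vee\ L^e_j=L^e_i\ \vee\ L^e_j\cap D\neq L^e_i\cap D\big].
\end{equation}
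The three disjuncts are r.e.\ in $J_\beta$, $\Pi^0_2$ and $\Delta^0_2$, respectively. So (\ref{eq:step}) is $\Pi^0_2$ in $J_\beta$, and $R_{\beta+1}$ is r.e.\ in $J_\beta''=J_{\beta+1}$. For limit $\lambda$, $R_\lambda=\bigcup_mR_{\lambda[m]}$ is r.e.\ in $J_\lambda$. Each step computes the new index from the earlier ones, so the claim follows by effective transfinite recursion.

By Lemma~\ref{lem:der}(i), the relation in the theorem is $(\forall i)[\spn{e,d,i}\in R_\alpha]$. \qed
\end{proof}

Since $\RTD_\infty\leq\RTD_{\leq\alpha}\leq\RTD^+_{\leq\alpha}$, the last two theorems give our main result.

\begin{thm}\label{thm:main}
For every recursive ordinal $\alpha\geq1$, both $I_\alpha$ and $I^+_\alpha$ are $\Sigma^0_{2\alpha+3}$-complete. In particular,
\[
\{e:\RTD(\cL_e)<\infty\}\ \equiv_m\ \{e:\RTD^+(\cL_e)<\infty\}\ \equiv_m\ \emptyset^{(\omega+3)}.
\]
\end{thm}

The same components settle the problem for a fixed number of examples, and the problem with no bound on the number of rounds.

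\begin{thm}\label{thm:fixed}
For every recursive $\alpha\geq1$ and every $d\geq1$, the set $\{e:\RTD^{(+)}_{\leq\alpha}(\cL_e)\leq d\}$ is $\Pi^0_{2\alpha+2}$-complete.
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. Given $A\in\Pi^0_{2\alpha+2}$, write $x\in A\leftrightarrow(\forall y)[\spn{x,y}\in S]$ with $S\in\Sigma^0_{2\alpha+1}$, and apply Lemma~\ref{lem:sys}(i) to $S$. By Lemmas~\ref{lem:union} and~\ref{lem:enum}, the family $\bigsqcup_{\spn{y,n}}\cG(p_{\spn{x,y}},n)$ has $\RTD^+_{\leq\alpha}\leq1$ if $x\in A$, and $\RTD_\infty=\infty$ otherwise. \qed
\end{proof}

\begin{thm}\label{thm:pi}
$I_\infty$ and $I^+_\infty$ are $\Pi^1_1$-complete.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:der}(ii), $\RTD^{(+)}_\infty(\cL_e)>d$ says that some set of indices has an arithmetical property. Its negation is therefore $\Pi^1_1$, and $\Pi^1_1$ is closed under number quantifiers. For hardness, apply Lemma~\ref{lem:sys}(iii) to $S\in\Pi^1_1$. By Lemmas~\ref{lem:union} and~\ref{lem:enum}, the family $\bigsqcup_d\cG(p_x,d)$ has $\RTD^+_\infty\leq1$ if $x\in S$, and $\RTD_\infty=\infty$ otherwise. \qed
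\end{proof}

\section{Teaching Plans and One-One Numberings}

For $\alpha=1$, Theorem~\ref{thm:hard} shows that \emph{every} set $I$ with $I^+_1\subseteq I\subseteq I_\infty$ is $\Sigma^0_5$-hard. It also gives the hardness result for u.r.e.\ positive teaching sequences \cite[Theorem 27]{BGZ}. Indeed, the components of a yes-instance form such a sequence, and the teaching sets can be padded to a common size because the concepts are infinite. A further case is that of teaching plans.

\begin{thm}\label{thm:plan}
$I_\plan$ and $I^+_\plan$ are $\Sigma^0_5$-complete.
\end{thm}

\begin{proof}
Both sets lie between $I^+_1$ and $I_\infty$, so only the upper bound is needed. Call a list $i_0,\dots,i_r$ \emph{$d$-good} if for each $t\leq r$ there is a $D$ with $|D|\leq d$ (and $D\subseteq L^e_{i_t}$ in the positive case) such that
\begin{equation}\label{eq:good}
(\forall j)\big[L^e_j\cap D\neq L^e_{i_t}\cap D\ \vee\ (\exists s\leq t)[L^e_j=L^e_{i_s}]\big].
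\end{equation}
Condition (\ref{eq:good}) is $\Pi^0_2$, so being $d$-good is $\Sigma^0_3$.

If there is a plan of order at most $d$, its initial segments show that every index $i$ ends a $d$-good list. Conversely, suppose that every $i$ ends such a list. Concatenate these lists for $i=0,1,2,\dots$, and keep only the first occurrence of each concept. The result is a plan of order at most $d$. So $e\in I^{(+)}_\plan$ iff $(\exists d)(\forall i)[i\text{ ends a $d$-good list}]$, which is $\Sigma^0_5$. \qed
\end{proof}

\begin{rem}
Theorem~\ref{thm:plan} contradicts \cite[Theorem 24]{BGZ}, which states that $I^+_\plan$ is $\Sigma^0_4$-complete. The upper bound given there treats ``$\TD^+\leq d$'' as a $\Sigma^0_2$ condition. In general one must exempt the other indices of the target concept, and this requires the $\Pi^0_2$ test $L^e_j=L^e_i$. The next theorem shows that the level $\Sigma^0_4$ is correct for one-one numberings.
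\end{rem}

We take the question of \cite{BGZ} on one-one numberings to concern families that are presented by such a numbering. Accordingly, let $\ONE=\{e:(\forall i\neq j)[L^e_i\neq L^e_j]\}$. This is a $\Pi^0_3$ set.

\begin{thm}\label{thm:one}
Let $\alpha\geq1$ be a recursive ordinal.
\begin{enumerate}[(i)]
\item $\ONE\cap I_\alpha$ is $\Sigma^0_{2\alpha+3}$-complete, and $\ONE\cap I_\plan$ is $\Sigma^0_5$-complete.
\item If $\alpha$ is infinite, then $\ONE\cap I^+_\alpha$ is $\Sigma^0_{2\alpha+3}$-complete.
\item For finite $k\geq1$, $\ONE\cap I^+_k$ is $\Sigma^0_{2k+2}$-complete. Also, $\ONE\cap I^+_\plan$ is $\Sigma^0_4$-complete.
\end{enumerate}
\end{thm}

\begin{proof}
The upper bounds in (i) and (ii) follow from Theorems~\ref{thm:upper} and~\ref{thm:plan}. For (iii), let $e\in\ONE$. In (\ref{eq:step}) and (\ref{eq:good}), equality of concepts may then be replaced by equality of indices. In the positive case, disagreement on $D$ is the $\Pi^0_1$ condition $D\not\subseteq L^e_j$. So, on $\ONE$, the set $R_1$ has a $\Sigma^0_2$ definition, and by induction $R_k$ has a $\Sigma^0_{2k}$ definition. Being $d$-good also becomes $\Sigma^0_2$. Prefixing $(\exists d)(\forall i)$ gives the bounds.

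For the lower bounds, we establish the two implications of Theorem~\ref{thm:hard} with $f(x)\in\ONE$. The claims on plans then follow from the case of one round. The proof of that theorem shows that both implications hold for
\[
\cL=\bigsqcup\nolimits_d\cC(p_{\spn{x,d}},d).
\]
If $E$ is recursive, the pairs $(d,\sigma)$ with $\sigma$ a live node of the $d$th tree form an infinite recursive set, uniformly in $x$. So $\cL$ itself has a one-one uniformly recursive numbering. By Lemma~\ref{lem:sys}(ii), this proves (ii). It also proves (iii): for $A\in\Sigma^0_{2k+2}$, Proposition~\ref{prop:std}(ii) with $X=\emptyset^{(2k-1)}$ gives $S\in\Sigma^0_{2k}$, so Lemma~\ref{lem:sys}(ii) applies again.

For (i), take new elements $z$ and $z_{d,\sigma}$. For each $d$ and each node $\sigma$ of the $d$th tree, enumerate the set $\{d\}\times C_\sigma$, and add $z$ and $z_{d,\sigma}$ to it if $\sigma$ is found to be dead. This is a one-one u.r.e.\ numbering of a family $\cM\supseteq\cL$. If $x\notin A$, then $\RTD_\infty(\cM)=\infty$ by Lemma~\ref{lem:der}(ii). If $x\in A$, take a teaching sequence for $\cL$ of length at most $\alpha$ and finite order, and add $\cM\setminus\cL$ to its first round. Each new concept is distinguished by its element $z_{d,\sigma}$. Each old concept is distinguished by its former set together with $z$. So the order grows by at most one. \qed
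\end{proof}

\section{Positive Preference-Based Teaching}

Preference-based teaching allows the concepts to be arranged in any linear order, where recursive teaching requires a well-order. For positive examples, this last relaxation moves the index set from $\Pi^1_1$ to $\Sigma^1_1$.

\begin{thm}\label{thm:pb}
$I^+_{PB}$ and $I^+_{NC}$ are $\Sigma^1_1$-complete.
\end{thm}

\begin{proof}
An assignment and a linear order can be coded by a function and a relation on indices, and the conditions on them are arithmetical. So both sets are $\Sigma^1_1$.

Let $A\in\Sigma^1_1$. From $x$ compute a recursive tree $T$ that has an infinite path iff $x\in A$. Replace each string by its sequence of partial sums, and add the constant strings $(n,\dots,n)$ of length at most $n$, for all $n$. Neither step affects the existence of a path. We may thus assume that all strings in $T$ are nondecreasing and that $T$ has strings of every length.

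Let $\tau$ be a finite or infinite sequence, padded with zeros if finite. Give each $\sigma\in\N^*$ of length $k$ the key
\[
\big(2\sigma(0)+1,\ \dots,\ 2\sigma(k-1)+1,\ 2\tau(k)\big),
\]
and let $<_\tau$ be the linear order on $\N^*$ that compares keys lexicographically. Only the last entry of a key is even, which gives the following.
\begin{enumerate}[(A)]
\item If $\rho$ is a proper prefix of $\sigma$ and $|\rho|=i$, then $\rho<_\tau\sigma$ iff $\tau(i)\leq\sigma(i)$.
\item The comparison of $\rho$ with any string depends only on $\tau(0),\dots,\tau(|\rho|)$.
\item For each $\rho$, the set $\{\sigma:\rho\preceq\sigma\}$ is an interval of $<_\tau$.
\end{enumerate}
Define a uniformly recursive family $\cL=\{L_\sigma:\sigma\in\N^*\}$ by
\[
L_\sigma=\{(\rho,\tau):\rho\in\N^*,\ \tau\in T,\ |\tau|=|\rho|+1,\ \rho\leq_\tau\sigma\}.
\]
These sets are distinct. Indeed, given $\sigma\neq\sigma'$, take $\tau\in T$ longer than both, and say $\sigma<_\tau\sigma'$. By (B), $(\sigma',\tau{\restriction}(|\sigma'|+1))\in L_{\sigma'}\setminus L_\sigma$.

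Suppose that $T$ has an infinite path $P$. Put $S(L_\sigma)=\{(\sigma,P{\restriction}(|\sigma|+1))\}$. By (B), $S(L_\sigma)\subseteq L_{\sigma'}$ iff $\sigma\leq_P\sigma'$. So the reverse of $<_P$ witnesses $\PBTD^+(\cL)\leq1$.

Conversely, suppose that $S$ witnesses $\NCTD^+(\cL)\leq d$. Define numbers $n_k$ and strings $\sigma_k=(n_0,\dots,n_{k-1})$ by recursion, choosing $n_k\geq\tau(k)$ for all $(\rho,\tau)\in S(L_{\sigma_k})$. Let $i<k$. By (A), each $(\rho,\tau)\in S(L_{\sigma_i})$ satisfies $\rho\leq_\tau\sigma_i<_\tau\sigma_k$. Hence $S(L_{\sigma_i})\subseteq L_{\sigma_k}$, and so some $(\rho,\tau)\in S(L_{\sigma_k})$ lies outside $L_{\sigma_i}$. For this pair,
\[
\sigma_i<_\tau\rho\leq_\tau\sigma_k .
\]
By (C), $\sigma_i\preceq\rho$, so $|\tau|>i$. By (A), $\tau(i)\leq n_i$.

Colour $\{i,k\}$ by the position of such a pair in a fixed listing of $S(L_{\sigma_k})$. There are at most $d$ colours. Ramsey's theorem gives an infinite set $H$ and strings $\tau_k\in T$ such that $|\tau_k|>i$ and $\tau_k(i)\leq n_i$ whenever $i<k$ are in $H$.

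Let $B(j)=n_i$, where $i$ is the least member of $H$ with $i\geq j$. Since $\tau_k$ is nondecreasing, $\tau_k{\restriction}(i+1)$ is bounded pointwise by $B$ whenever $i<k$ are in $H$. The strings of $T$ bounded by $B$ therefore form an infinite, finitely branching tree. By K\"onig's lemma, $T$ has an infinite path.

Thus $\NCTD^+(\cL)$ and $\PBTD^+(\cL)$ are at most $1$ if $x\in A$, and are infinite otherwise. \qed
\end{proof}

\section{Conclusion}

Table~\ref{tab:summary} collects the classifications. The level $\Sigma^0_5$ found in \cite{BGZ} is the first step of a hierarchy in which each further round costs exactly two quantifiers. In particular, no arithmetical condition in the style of Angluin's can characterise the u.r.e.\ families of finite recursive teaching dimension. By Theorem~\ref{thm:hard}, this remains so among families in which every concept has a finite positive teaching set. We have not determined whether the same levels are attained under structural restrictions, for instance for families of finite VC-dimension.

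\begin{table}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|}
\hline
Property of $\cL_e$ & Complexity of the index set\\\hline\hline
$\RTD^{(+)}_{\leq\alpha}<\infty$ & $\Sigma^0_{2\alpha+3}$-complete (Thm~\ref{thm:main}; \cite{BGZ} for $\alpha=1$)\\\hline
$\RTD^{(+)}<\infty$ & $\Sigma^0_{\omega+3}$-complete (Thm~\ref{thm:main})\\\hline
$\RTD^{(+)}_{\leq\alpha}\leq d$ & $\Pi^0_{2\alpha+2}$-complete (Thm~\ref{thm:fixed})\\\hline
$\RTD^{(+)}_\infty<\infty$ & $\Pi^1_1$-complete (Thm~\ref{thm:pi})\\\hline
$\RTD^{(+)}_\plan<\infty$ & $\Sigma^0_5$-complete (Thm~\ref{thm:plan})\\\hline
$e\in\ONE$ and $\RTD_{\leq k}<\infty$ & $\Sigma^0_{2k+3}$-complete (Thm~\ref{thm:one})\\\hline
$e\in\ONE$ and $\RTD^+_{\leq k}<\infty$ & $\Sigma^0_{2k+2}$-complete (Thm~\ref{thm:one})\\\hline
$\PBTD^+<\infty$; $\NCTD^+<\infty$ & $\Sigma^1_1$-complete (Thm~\ref{thm:pb})\\\hline
\end{tabular}
\smallskip
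\caption{The index sets classified above. Here $\alpha\geq1$ is a recursive ordinal, and $d,k\geq1$ are fixed integers.}\label{tab:summary}
\end{table}

\end{document}
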